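# A SHORT PROOF OF THE LOCAL SUPERLINEAR CONVERGENCE OF THE SUN–HAN QUASI-NEWTON METHOD FOR NONSMOOTH EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Han introduced a Broyden-type method for the projection equation of a box-constrained variational inequality and for the equation $\min(f(x),g(x))=0$. They proved that it converges $Q$-superlinearly when the data have Lipschitz derivatives near a solution $x^*$, all matrices in $\partial_bF(x^*)$ are nonsingular, and the starting point and starting matrices are sufficiently accurate. This paper gives a short, self-contained proof under the same assumptions. A weighted sum of the squared errors of the matrix and the iterate decreases at each step by at least a quarter of the squared ratio of successive iterate errors. This one inequality shows both that the method is well defined and that it converges superlinearly. The existence of $F'(x^*)$ is not required.

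**Key words.** nonsmooth equations, Broyden's method, complementarity problem, potential function, $Q$-superlinear convergence

**AMS subject classifications.** 90C30, 90C33, 90C53

## 1. Introduction

Broyden's method [1] is locally $Q$-superlinearly convergent at a nonsingular zero of a mapping with a Lipschitz derivative [2, 3, 4], and several extensions to nonsmooth equations are available. Kojima and Shindo [7] treated piecewise smooth equations, with a new starting matrix for each piece visited. Ip and Kyparisis [6] kept a single matrix, but their superlinear result requires strong differentiability at the solution. Sun and Han [14] avoided both restrictions by applying the update only to the smooth data of the equation. Related methods were studied by Han and Sun [5] and by Mannel and Rund [10].

The equations treated in [14] are

$$F(x)=x-P_X[x-f(x)]=0 \tag{1.1}$$

and

$$F(x)=\min(f(x),g(x))=0. \tag{1.2}$$

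Here $f,g:R^n\to R^n$ are continuously differentiable, the minimum is componentwise, and $P_X$ is the projection onto a nonempty box $X=\{x\mid l\le x\le u\}$ whose bounds may be infinite. Complementarity problems and Karush–Kuhn–Tucker systems can be written in these forms. The main result of [14], stated there as Corollaries 4.1 and 4.2, is the local $Q$-superlinear convergence of the method when the data have locally Lipschitz derivatives and all matrices in $\partial_bF(x^*)$ are nonsingular.

Our purpose is to prove this result more simply. The proof in [14] has two stages, as do the proofs for smooth equations in [2, 4, 9]. Linear convergence is established first, by summing the deterioration of the matrices along a geometric series. The matrix recursion is then examined again to obtain the superlinear rate. The proof below has the following features:

(i) it has one stage, an induction on the inequality

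$$\Phi_{k+1}+\frac14\left(\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\right)^2\le\Phi_k$$

for an explicit nonnegative quantity $\Phi_k$;

(ii) it needs no semismoothness theory, no separate linear convergence theorem, and no Dennis–Moré characterization;

(iii) it covers (1.1) and (1.2) together.

Several ingredients are known. Working with the pieces active at the solution is standard for piecewise smooth equations [7]. The orthogonal decomposition of the Broyden error in the Frobenius norm is classical [2, 4], and its squared form is summed in, e.g., [11, 8]. The closest analysis is that of Lin, Ye, and Zhang [9], who obtain an explicit rate for smooth equations from squared Frobenius estimates, after first proving linear convergence. A weighted sum of a matrix error and an iterate error was used by Rodomanov and Nesterov [13] for greedy methods, whose update directions are chosen to make the matrix error contract; see also [15]. The contribution here is the inequality in (i), which needs no such contraction, and the resulting one-stage proof. I have not found this inequality in the literature.

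Section 2 describes $\partial_bF$ for (1.1) and (1.2). Section 3 contains the method, the theorem, and its proof. Section 4, which is not needed for the theorem, gives explicit constants and a rate. The results on general semismooth equations in [14, Theorems 3.1, 4.1, and 4.2] are neither used nor reproved.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\|\cdot\|_F$ for the Frobenius norm. For a component $F_i$ of $F$, let $\partial_BF_i(x)$ be the set of all limits of $F_i'(z^j)$, where $z^j\to x$ and $F_i$ is differentiable at each $z^j$ [12]. As in [14],

$$\partial_bF(x)=\partial_BF_1(x)\times\cdots\times\partial_BF_n(x)$$

is the set of matrices whose $i$th row lies in $\partial_BF_i(x)$ for every $i$.

At every point, $F_i$ agrees with one of a few smooth functions, which we call its *pieces*.

- In (1.2), the pieces of $F_i$ are $f_i$ and $g_i$.
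- In (1.1), $F_i(x)$ is the median of $x_i-u_i$, $f_i(x)$, and $x_i-l_i$. If $l_i<u_i$, the pieces are the finite ones among these three functions. If $l_i=u_i$, the only piece is $x_i-l_i$.

A piece of $F_i$ is *active* at $x$ if its value there is $F_i(x)$. By continuity, a piece that is inactive at $x$ is inactive near $x$. The following elementary fact is well known (cf. [14, (4.15)]).

**LEMMA 2.1.** *For $F$ as in (1.1) or (1.2), $\partial_BF_i(x)$ is the set of gradients at $x$ of the pieces of $F_i$ that are active at $x$.*

*Proof.* If only one piece is active, $F_i$ equals it near $x$. Otherwise exactly two pieces $\varphi,\psi$ are active, and near $x$ the function $F_i$ is their minimum or their maximum. By symmetry, assume it is the minimum.

If $F_i$ is differentiable at a nearby point $z$ and, say, $F_i(z)=\varphi(z)$, then $\varphi-F_i$ has a local minimum at $z$, so $F_i'(z)=\varphi'(z)$. Hence $\partial_BF_i(x)\subseteq\{\varphi'(x),\psi'(x)\}$. If these two gradients coincide, $F_i$ is differentiable at $x$ with that gradient. If they differ, $\varphi-\psi$ takes both signs arbitrarily near $x$, so both occur as limits. $\square$

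## 3. Quasi-Newton method and its superlinear convergence

The method of [14] is as follows. Throughout, references to $g$ and $B_k$ apply only to (1.2).

**QUASI-NEWTON METHOD.** Start from $x^0\in R^n$ and $A_0,B_0\in R^{n\times n}$. For $k=0,1,\dots$, stop if $F(x^k)=0$, and otherwise do the following.

1. Form $F^k$ from $F$ by replacing $f(x)$ with $f(x^k)+A_k(x-x^k)$ and $g(x)$ with $g(x^k)+B_k(x-x^k)$.
2. Take any $V_k\in\partial_bF^k(x^k)$, solve $V_ks^k=-F(x^k)$, and put $x^{k+1}=x^k+s^k$.
3. Put
$$A_{k+1}=A_k+\frac{(f(x^{k+1})-f(x^k)-A_ks^k)(s^k)^T}{\|s^k\|^2},$$
and update $B_k$ in the same way with $g$ in place of $f$.

To treat both equations at once, list the pieces of $F_1,\dots,F_n$, one component after another, as the entries of a single mapping $h:R^n\to R^m$. Let $M_k$ be the $m\times n$ matrix with one row for each piece. This row is the $i$th row of $A_k$ for the piece $f_i$, of $B_k$ for the piece $g_i$, and of the identity for the pieces $x_i-l_i$ and $x_i-u_i$. The pieces of $F^k$ are then the entries of $h(x^k)+M_k(x-x^k)$, and

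$$M_{k+1}=M_k+\frac{(h(x^{k+1})-h(x^k)-M_ks^k)(s^k)^T}{\|s^k\|^2}. \tag{3.1}$$

Indeed, (3.1) is step 3 in the rows taken from $A_k$ and $B_k$, and the correction vanishes in the other rows.

**THEOREM 3.1** (Sun and Han [14]). *Let $x^*$ solve (1.1) or (1.2). Assume that $f'$ and $g'$ are Lipschitz continuous near $x^*$ and that every matrix in $\partial_bF(x^*)$ is nonsingular. Then there are $\varepsilon,\delta>0$ with the following property. If*

$$\|x^0-x^*\|\le\varepsilon,\qquad\|A_0-f'(x^*)\|\le\delta,\qquad\|B_0-g'(x^*)\|\le\delta,$$

*then the method is well defined for every choice of the matrices $V_k$, and it either stops at $x^*$ or converges to $x^*$ $Q$-superlinearly. In the latter case the ratios $q_k=\|x^{k+1}-x^*\|/\|x^k-x^*\|$ satisfy $q_k\le\frac12$ and $\sum_kq_k^2<\infty$.*

*Proof.* By Lemma 2.1 the set $\partial_bF(x^*)$ is finite. Let $\beta$ be the largest value of $\|W^{-1}\|$ on it, and let $J=h'(x^*)$. Choose $\rho,\gamma>0$ so that, on the ball $\|x-x^*\|\le\rho$, the pieces inactive at $x^*$ remain inactive and $\|h'(x)-J\|\le\gamma\|x-x^*\|$. The mean value inequality gives

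$$\|h(v)-h(w)-J(v-w)\|\le\gamma r\|v-w\|\quad\text{if }\ \|v-x^*\|,\ \|w-x^*\|\le r\le\rho. \tag{3.2}$$

Put $e^k=x^k-x^*$, $E_k=M_k-J$, and

$$a_k=\beta\|E_k\|_F,\qquad b_k=\beta\gamma\|e^k\|,\qquad\Phi_k=a_k^2+3b_k^2.$$

We claim that if

$$0<\|e^k\|\le\rho,\qquad\beta\|E_k\|\le\tfrac15,\qquad b_k\le\tfrac15, \tag{3.3}$$

then $F(x^k)\ne0$, $V_k$ is nonsingular, and

$$q_k\le\tfrac12,\qquad\Phi_{k+1}+\tfrac14q_k^2\le\Phi_k. \tag{3.4}$$

In proving the claim we omit the index $k$ and write $+$ for $k+1$.

*The selected pieces.* The pieces of $F^k$ and of $F$ take the same values at $x=x^k$. So by Lemma 2.1, applied to $F^k$, the $i$th row of $V$ is the row of $M$ belonging to a piece of $F_i$ that is active at $x$. Let $S$ be the $n\times m$ matrix that selects these $n$ pieces. Its rows are distinct coordinate vectors, so $\|S\|=1$.

By the choice of $\rho$, the selected pieces are also active at $x^*$. Hence $Sh(x^*)=0$, and $W=SJ$ lies in $\partial_bF(x^*)$ by Lemma 2.1. With $z=h(x)-h(x^*)-Je$, we obtain

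$$V=SM=W+SE,\qquad F(x)=Sh(x)=We+Sz.$$

Now $\|W^{-1}SE\|\le\frac15$, so $V$ is nonsingular. By (3.2), $\|W^{-1}Sz\|\le b\|e\|<\|e\|$, so $F(x)\neq0$ and $s\ne0$.

*The new iterate.* Since $e^+=e+s$, the equation $Vs=-F(x)$ reads

$$e^+=-W^{-1}S(Es+z).$$

Let $t=\beta\|Es\|/\|s\|\le\frac15$. As $\|s\|\le(1+q)\|e\|$, taking norms gives $q\le t(1+q)+b$. Therefore $q\le\frac54(t+b)\le\frac12$, and, because $(t+b)^2\le2(t^2+b^2)$,

$$\tfrac14q^2\le t^2+b^2. \tag{3.5}$$

*The new matrix.* By (3.1), $E_+$ agrees with $E$ on vectors orthogonal to $s$, and $E_+s=h(x^+)-h(x)-Js$. Since $\|e^+\|\le\|e\|$, (3.2) gives $\beta\|E_+s\|\le b\|s\|$. Evaluating both Frobenius norms in an orthonormal basis that contains $s/\|s\|$, we get

$$a_+^2\le a^2-t^2+b^2. \tag{3.6}$$

Add (3.5), (3.6), and $3b_+^2\le\frac34b^2$. The terms $t^2$ cancel, leaving

$$\Phi_++\tfrac14q^2\le a^2+\tfrac{11}4b^2\le\Phi.$$

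This proves the claim.

*Conclusion.* We have $\|E_0\|_F^2\le2n\delta^2$, so we may choose $\varepsilon\le\rho$ and $\delta$ small enough that $\Phi_0\le\frac1{25}$. The conditions $\|e^k\|\le\rho$ and $\Phi_k\le\frac1{25}$ imply (3.3) unless $x^k=x^*$, and by (3.4) they pass from $k$ to $k+1$. Thus the method is well defined and can stop only at $x^*$. If it does not stop, (3.4) gives $q_k\le\frac12$ and $\sum_kq_k^2\le4\Phi_0$. Hence $x^k\to x^*$ and $q_k\to0$. $\square$

The saving comes from the cancellation of $t^2$. The error of the matrix along the step is what slows the iterate in (3.5), and it is also what the update removes in (3.6). The remaining terms $b^2$ are absorbed by the decrease of $3b_k^2$ in the same step, so no estimate over earlier iterations is needed.

In [14], the corresponding work is divided among uniform nonsingularity of $\partial_bF$ near $x^*$ (Lemma 2.2), a linear convergence theorem based on semismoothness (Theorem 4.1), a nonsmooth Dennis–Moré theorem (Theorem 4.2), and a bounded deterioration induction. The limit $\|(A_k-f'(x^*))s^k\|/\|s^k\|\to0$ is then imported from the proof of [4, Theorem 8.2.2]. None of these is used above. In particular, $V_k$ is compared directly with an element of $\partial_bF(x^*)$, so the matrices in $\partial_bF(x^k)$ play no role.

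## 4. Explicit constants and rate of convergence

The value of $\delta$ chosen above depends on $n$, because the Frobenius norm was used. The proofs in [14] allow $\delta=1/(12\beta)$ for (1.1) and $\delta=1/(24\beta)$ for (1.2). One further estimate removes the dependence on $n$ here as well.

**COROLLARY 4.1.** *Under the assumptions of Theorem 3.1, and with $\beta,\gamma,\rho,\Phi_0$ as in its proof, the theorem holds with*

$$\delta=\frac1{10\beta},\qquad\varepsilon=\min\Big\{\rho,\frac1{13\beta\gamma}\Big\}.$$

*Moreover, for starting data within these tolerances, every iterate $x^k$ with $k\ge1$ satisfies*

$$\|x^k-x^*\|\le\Big(\frac{4\Phi_0}{k}\Big)^{k/2}\|x^0-x^*\|. \tag{4.1}$$

*Proof.* Let $\Psi_k=\beta^2\|E_k\|^2+3b_k^2$. Since $\|E_0\|^2\le2\delta^2$, we have $\Psi_0\le\frac1{50}+\frac3{169}<\frac1{25}$.

Suppose that $0<\|e^k\|\le\rho$ and $\Psi_k\le\frac1{25}$. Then (3.3) holds, and hence so does (3.4). With $d=s^k/\|s^k\|$, we have $E_{k+1}=E_k(I-dd^T)+(E_{k+1}d)d^T$, and so

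$$E_{k+1}E_{k+1}^T=E_k(I-dd^T)E_k^T+(E_{k+1}d)(E_{k+1}d)^T.$$

As shown before (3.6), $\beta\|E_{k+1}d\|\le b_k$. Thus $\beta^2\|E_{k+1}\|^2\le\beta^2\|E_k\|^2+b_k^2$, which together with $b_{k+1}\le\frac12b_k$ gives $\Psi_{k+1}\le\Psi_k$.

By induction, the claim in the proof of Theorem 3.1 applies at every step with $x^k\ne x^*$. The conclusions of the theorem follow, with $\sum_{j<k}q_j^2\le4\Phi_0$. The arithmetic–geometric mean inequality for $q_0^2,\dots,q_{k-1}^2$ now gives (4.1). $\square$

For smooth equations, a bound of the form (4.1) is given in [9]. The matrix identity used above appears, for linear equations, in [15, Proposition 1].
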